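# A Rejection Sampling Proof of the Generalization Bound for Multiple Indefinite Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a direct proof of the generalization bound of Kowalski, Szafranski and Ralaivola (2009) for indefinite kernel classifiers under a mixed norm constraint. All constants are preserved, at every confidence level. One inequality about biased coins and one rejection sampling identity take the place of symmetrization, contraction and bounded differences. We also show that the general theorem quoted in the original derivation is false as printed there.

## 1. Introduction

A kernel expansion is centered at its own training points. When its coefficients are constrained by a mixed norm, the hypothesis class therefore changes with the sample, and the usual Rademacher bound does not apply.

Kowalski et al. (2009, Theorem 2) state a bound for these classes whose confidence term, $\sqrt{\log(1/\delta)/2n}$, is the one Hoeffding's inequality gives for a single classifier. They obtain it from Hölder's inequality and a theorem on sample-dependent classes adapted from Ben-David et al. (2008). All the probabilistic work lies in that theorem, which they quote without proof.

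We instead let a classifier select its training set from a larger sample, accepting each point with a probability that increases with its margin. If overfitting were likely, too many different selections would each be probable under some classifier. The Rademacher complexity rules this out.

This paper contributes a short proof of the bound for $\delta\ge e^{-n/32}$, its completion for all smaller $\delta$, and a counterexample to the quoted theorem. The completion uses the same inequality but is less neat, since it needs numerical estimates of binomial probabilities. The counterexample shows that some extra argument is unavoidable for very small $\delta$. We know of no other complete proof with the stated constants.

Section 2 gives the setting and the rejection sampling inequality. Section 3 derives the bound. Section 4 presents the counterexample, and Section 5 reviews related work.

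## 2. Mixed Norms and Rejection Sampling

### 2.1. Notational Conventions

A sample is a tuple of points of $\mathcal Z=\mathcal X\times\{-1,+1\}$, with repetitions allowed. The vector $\boldsymbol\sigma$ has independent uniform $\pm1$ entries, and $\mathbb I$ denotes an indicator. For $\omega\in\{0,1\}^N$, $|\omega|$ is the number of ones. The clipped squared hinge loss is
$$\phi(\gamma)=\min\bigl(1,\max(1-\gamma,0)^2\bigr).$$
Note that $\sqrt\phi$ is 1-Lipschitz and that $1-\phi(\gamma)\le2|\gamma|$. The classical inequalities we use are stated in the appendix.

### 2.2. Setting

Let $k_1,\dots,k_\tau$ be measurable real functions on $\mathcal X\times\mathcal X$. Fix $p,q,r\in\{1,2\}$ and $\kappa>0$. The mixed norms are
$$\|\boldsymbol\alpha\|_{pq;1}=\Bigl(\sum_i\|\boldsymbol\alpha_{i\bullet}\|_p^q\Bigr)^{1/q},\qquad \|\boldsymbol\alpha\|_{pq;2}=\Bigl(\sum_t\|\boldsymbol\alpha_{\bullet t}\|_p^q\Bigr)^{1/q}.$$
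A sample $S=((\mathbf x_i,y_i))_i$ of any size defines the class
$$\mathcal F_S(\kappa)=\Bigl\{f_{\boldsymbol\alpha}=\sum_{i,t}\alpha_{it}k_t(\mathbf x_i,\cdot):\ \|\boldsymbol\alpha\|_{pq;r}\le\kappa\Bigr\}.$$
As in the proof of Proposition 2 of Kowalski et al. (2009), write $[K_S\boldsymbol\sigma]_{it}=\sum_jk_t(\mathbf x_i,\mathbf x_j)\sigma_j$. With $p',q'$ the conjugate exponents, put
$$R=\kappa\sup_{U\in\mathcal Z^{2n}}\mathbb E_{\boldsymbol\sigma}\frac1{2n}\|K_U\boldsymbol\sigma\|_{p'q';r}.$$
Since $\sum_j\sigma_jf_{\boldsymbol\alpha}(\mathbf x_j)=\boldsymbol\alpha^\top K_U\boldsymbol\sigma$, Hölder's inequality in each of the two indices gives
$$\mathbb E_{\boldsymbol\sigma}\sup_{f\in\mathcal F_U(\kappa)}\sum_{j=1}^{2n}\sigma_jf(\mathbf x_j)\le2nR\qquad\text{for all }U\in\mathcal Z^{2n}.\tag{1}$$

Fix a distribution $D$ on $\mathcal Z$ and $\delta\in(0,1)$. Set
$$\varepsilon=\sqrt{\frac{\log1/\delta}{2n}},\qquad\Delta=16R+\varepsilon,\qquad\lambda=4\varepsilon,\qquad w=\lambda nR,$$
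so that
$$e^{n(\lambda\Delta-\lambda^2/8)}=e^{16w}/\delta.\tag{2}$$

Let $\hat{\mathbb E}_n$ denote the average over $S\in\mathcal Z^n$. Let $A$ be the set of $S$ for which some $f\in\mathcal F_S(\kappa)$ satisfies
$$\mathbb E_D\phi(Yf(X))-\hat{\mathbb E}_n\phi(Yf(X))>\Delta.$$
Our goal is $\mathbb P(A)\le\delta$. We may assume that $A$ is nonempty, so $\Delta<1$.

For $S\in A$, choose such a function $f_S$, with coefficients $\boldsymbol\alpha_S$, and put $\mu_S=\mathbb E_D\phi(Yf_S(X))$. Both risks are continuous in $\boldsymbol\alpha$, so taking the first suitable vector in a fixed dense sequence makes this choice measurable.

### 2.3. A Rejection Sampling Inequality

Given $a:\mathbb R\to(0,1)$ and $\mathbf v\in\mathbb R^N$, accept each index $j$ independently with probability $a(v_j)$. The pattern $\omega\in\{0,1\}^N$ then has probability
$$P_{\mathbf v}(\omega)=\prod_{j=1}^Na(v_j)^{\omega_j}(1-a(v_j))^{1-\omega_j}.$$

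**Lemma 1.** *If $\ell_1=\log a$ and $\ell_0=\log(1-a)$ are $L$-Lipschitz, with $L>0$, then for every bounded nonempty $V\subset\mathbb R^N$,*
$$\sum_\omega\sup_{\mathbf v\in V}P_{\mathbf v}(\omega)\le\exp\Bigl(L\,\mathbb E_{\boldsymbol\sigma}\sup_{\mathbf v\in V}\boldsymbol\sigma^\top\mathbf v\Bigr).$$

*Proof.* For a bounded function $G$ on $V$ and an index $j$, define $M$ and $s$ by $\sup_{\mathbf v}(G(\mathbf v)\pm Lv_j)=M\pm Ls$. Then $G(\mathbf v)\le M-L|v_j-s|$. Hence, for either value of $\omega_j$,
$$\sup_{\mathbf v}\bigl(G(\mathbf v)+\ell_{\omega_j}(v_j)\bigr)\le M+\ell_{\omega_j}(s)=\mathbb E_{\sigma_j}\sup_{\mathbf v}\bigl(G(\mathbf v)+L\sigma_jv_j\bigr)+\ell_{\omega_j}(s).$$
Apply this to $G(\mathbf v)=\sum_{i<j}\ell_{\omega_i}(v_i)+L\sum_{i>j}\sigma_iv_i$. The resulting $s=s_j$ depends only on $\boldsymbol\sigma$ and $\omega_1,\dots,\omega_{j-1}$. After averaging over $\boldsymbol\sigma$, the $N$ inequalities telescope to
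$$\log\sup_{\mathbf v}P_{\mathbf v}(\omega)\le L\,\mathbb E_{\boldsymbol\sigma}\sup_{\mathbf v}\boldsymbol\sigma^\top\mathbf v+\mathbb E_{\boldsymbol\sigma}\sum_j\ell_{\omega_j}(s_j).$$
By Jensen's inequality, the exponential of the last term is at most $\mathbb E_{\boldsymbol\sigma}\prod_je^{\ell_{\omega_j}(s_j)}$. Summing this over $\omega_N$, then $\omega_{N-1}$, and so on, gives 1. □

We take $a=ce^{-\lambda\phi}$ with $0<c<1$. This function is constant on $(-\infty,0]$ and on $[1,\infty)$. In between, with $u=\sqrt\phi$, we have $|\ell_1'|=2\lambda u$ and $|\ell_0'|=2\lambda ua/(1-a)$. Thus, for $\beta\ge1$,
$$a\cdot(1+u/\beta)\le1\text{ everywhere}\quad\Longrightarrow\quad\text{Lemma 1 applies with }L=2\beta\lambda.\tag{3}$$

Fix $N\ge2n$ and let $\pi(x)=\mathbb P(\mathrm{Bin}(N,x)\ge n)$. Conditioning on the time of the $n$th success shows that
$$T(x):=x^{-n}\pi(x)=\sum_{k=0}^{N-n}\binom{n+k-1}{k}(1-x)^k$$
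is decreasing on $(0,1)$. For $\mu\in[0,1]$, put
$$b(\mu)=c(1-\mu+\mu e^{-\lambda}),\qquad h(\mu)=ce^{-\lambda\mu+\lambda^2/8},\qquad\eta(\mu)=h(\mu)^n\,T(b(\mu)).$$
Hoeffding's lemma says that $b\le h$, so
$$\eta(\mu)\ge\pi(b(\mu))\ge\pi(a(0)).\tag{4}$$

Finally, let $\rho=(N-1)/(2n-1)$. On any sample, define the scores
$$v_j(\boldsymbol\alpha)=y_j\bigl(f_{\boldsymbol\alpha}(\mathbf x_j)+(\rho-1)d_j\bigr),\qquad d_j=\sum_t\alpha_{jt}k_t(\mathbf x_j,\mathbf x_j).$$
For $S\in A$, put $\nu_S=\frac1n\sum_i\phi(v_i(\boldsymbol\alpha_S))$. In the main case $N=2n$, the scores are simply the margins and $\nu_S$ is the empirical risk.

**Proposition 1.** *If $a=ce^{-\lambda\phi}$ satisfies the hypothesis of Lemma 1, then*
$$\mathbb E_{S\sim D^n}\Bigl[\mathbb I(S\in A)\,\eta(\mu_S)\,e^{n(\lambda(\mu_S-\nu_S)-\lambda^2/8)}\Bigr]+1-\pi(a(0))\le e^{2L\rho^2nR}.$$

*Proof.* Draw $U\sim D^N$ and let $V=\{\mathbf v(\boldsymbol\alpha):\|\boldsymbol\alpha\|_{pq;r}\le\kappa\}$ be its set of score vectors. We estimate both sides of Lemma 1.

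*Right side.* We claim that $\mathbb E_{\boldsymbol\sigma}\sup_V\boldsymbol\sigma^\top\mathbf v\le2\rho^2nR$. For $N=2n$ this is (1). In general, a uniform $2n$-subset $J$ of the indices contains a given index with probability $2n/N$ and a given pair with probability $2n/(\rho N)$. Therefore
$$\boldsymbol\sigma^\top\mathbf v(\boldsymbol\alpha)=\frac{\rho N}{2n}\,\mathbb E_J\sum_{j\in J}\sigma_jy_j\sum_{i\in J}\sum_t\alpha_{it}k_t(\mathbf x_i,\mathbf x_j).$$
Restricting $\boldsymbol\alpha$ to $J$ does not increase its norm. The claim follows from (1) and $N/2n\le\rho$.

*Left side.* For the patterns with $|\omega|<n$, choose $\mathbf v=0$. Together they contribute $1-\pi(a(0))$.

For a fixed pattern with $|\omega|\ge n$, let $S$ consist of the points of $U$ at its first $n$ ones. If $S\in A$, choose $\boldsymbol\alpha_S$, padded with zeros. The other $N-n$ points are independent of $S$ and have $d_j=0$. Writing $\bar a_S=\mathbb E_D\,a(Yf_S(X))$, we get
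$$\mathbb E_U\sup_VP_{\mathbf v}(\omega)\ge\mathbb E_S\Bigl[\mathbb I(S\in A)\,c^ne^{-\lambda n\nu_S}\,\bar a_S^{\,|\omega|-n}(1-\bar a_S)^{N-|\omega|}\Bigr].$$
The product of the last two factors sums to $T(\bar a_S)$ over these patterns. Convexity of the exponential gives $\bar a_S\le b(\mu_S)$, so
$$c^nT(\bar a_S)\ge c^nT(b(\mu_S))=\eta(\mu_S)\,e^{n(\lambda\mu_S-\lambda^2/8)}.$$
Adding the two contributions completes the proof. □

## 3. The Generalization Bound

**Theorem 1** (stated by Kowalski et al., 2009, Theorem 2)**.** *For every $D$, $n\ge1$, $\kappa>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over $S\sim D^n$, every $f\in\mathcal F_S(\kappa)$ satisfies*
$$\mathbb P_D(Yf(X)\le0)\le\hat{\mathbb E}_n\phi(Yf(X))+16\kappa\sup_{U\in\mathcal Z^{2n}}\mathbb E_{\boldsymbol\sigma}\frac1{2n}\|K_U\boldsymbol\sigma\|_{p'q';r}+\sqrt{\frac{\log1/\delta}{2n}}.$$

We prove $\mathbb P(A)\le\delta$. This gives the theorem with the larger quantity $\mathbb E_D\phi(Yf(X))$ on the left.

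### 3.1. Proof for $\delta\ge e^{-n/32}$

Here $\lambda\le1/2$. Take $N=2n$ and $c=e^\lambda/2$, so that $\rho=1$ and $a(0)=1/2$. Since
$$a\cdot(1+u/2)\le\tfrac12e^{(1-u^2+u)/2}\le\tfrac12e^{5/8}<1,$$
(3) allows $L=4\lambda$. By symmetry, $\pi_0:=\pi(1/2)\ge1/2$. Proposition 1, with (2) and (4), gives
$$\frac{\mathbb P(A)}{\delta}\,\pi_0e^{16w}+1-\pi_0\ \le\ e^{8w}\ \le\ \frac{e^{16w}+1}{2}\ \le\ \pi_0e^{16w}+1-\pi_0.$$
Hence $\mathbb P(A)\le\delta$. □

### 3.2. Proof for $\delta<e^{-n/32}$

Now $\varepsilon>1/8$, and we leave room for more rejections. Take
$$c=e^{-1/(4\lambda)},\qquad N=\lceil mn\rceil,\qquad m=\begin{cases}16/5&\text{if }\varepsilon\le3/5,\\ 29/8&\text{otherwise.}\end{cases}$$
Since $a\cdot(1+u)\le e^{u-\lambda u^2-1/(4\lambda)}\le1$, (3) allows $L=2\lambda$. We replace (4) by the following numerical estimate, proved in the appendix.

**Lemma 2.** *Let $1/8<\varepsilon<1-4/\sqrt n$ and $C=4\rho^2+4(\rho-1)\sqrt{1-\varepsilon}$. With the choices above, $\rho<2$, $C<16$, and*
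$$\eta(\mu)\ge\exp\Bigl(-(16-C)\frac{\varepsilon^2n}{\sqrt n-4}\Bigr)\qquad\text{for all }\mu\in[0,1].$$

We first check its hypothesis. Given $S\in\mathcal Z^n$ and $f\in\mathcal F_S(\kappa)$, apply (1) to $\pm f$ on the doubled sample $(S,S)$. Khintchine's inequality gives
$$\sum_{i=1}^nf(\mathbf x_i)^2\le4n^2R^2.\tag{5}$$
For $S\in A$, it follows that $\Delta<\frac2n\sum_i|f_S(\mathbf x_i)|\le4R\sqrt n$. As $\varepsilon=\Delta-16R$ and $\Delta<1$, we obtain
$$\varepsilon<1-\frac4{\sqrt n},\qquad w>\frac{\varepsilon^2n}{\sqrt n-4}.\tag{6}$$

Next we compare scores with margins. Let $\kappa_i$ be the norm of $\boldsymbol\alpha_S$ after all rows but the $i$th are set to zero. Then $\sum_i\kappa_i^2\le\kappa^2$. For $r=1$, this follows from $\|\cdot\|_2\le\|\cdot\|_q$. For $r=2$, it follows from Minkowski's inequality and $\|\cdot\|_2\le\|\cdot\|_p$.

Apply (5) to the sample consisting of $n$ copies of the $i$th point, with that single row rescaled to norm $\kappa$. This gives $d_i^2\le4nR^2\kappa_i^2/\kappa^2$, which also holds when $\kappa_i=0$. Thus $\frac1n\sum_id_i^2\le4R^2$.

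Put $g=\bigl(\hat{\mathbb E}_n\phi(Yf_S(X))\bigr)^{1/2}$, so that $g^2<1-\Delta$. Since $\sqrt\phi$ is 1-Lipschitz, $\sqrt{\nu_S}\le g+2(\rho-1)R$. Also $(g+R)^2\le g^2+3R<1-\varepsilon$. Using $\rho<2$, we get
$$\nu_S-g^2\le4(\rho-1)R(g+R)\le4(\rho-1)R\sqrt{1-\varepsilon}.$$
Because $\mu_S-g^2>\Delta$, Proposition 1 and (2) now yield
$$\frac{\mathbb P(A)}{\delta}\,e^{(16-C)w}\min_\mu\eta(\mu)\le1.$$
Lemma 2 and (6) give $\mathbb P(A)\le\delta$. □

## 4. Monotonicity Is Not Enough: a Counterexample

Theorem 1 of Kowalski et al. (2009) asserts the same bound for every family such that $S\subseteq S'$ implies $\mathcal F_S\subseteq\mathcal F_{S'}$, with $R$ replaced by
$$R^*_{2n}=\sup_{U\in\mathcal Z^{2n}}\mathbb E_{\boldsymbol\sigma}\sup_{f\in\mathcal F_U}\frac1{2n}\sum_j\sigma_jf(\mathbf x_j).$$
Subject to measurability, Section 3.1 proves this when $\delta\ge e^{-n/32}$ and the classes contain zero. It does not hold for all $\delta$.

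**Proposition 2.** *For every sufficiently large $n$, some monotone family violates that assertion at $\delta=5^{-n}$.*

*Proof.* Let $X$ be uniform on $\{1,\dots,n^2\}$ and let $Y=1$. Form a collection $\mathcal B$ by keeping each $n$-subset independently with probability $4^{-n}$.

The number of members of $\mathcal B$ inside a given $2n$-set is binomial with mean at most 1. It therefore reaches $n^2$ with probability at most $1/(n^2)!$. There are at most $n^{4n}$ such sets, and $n^{4n}/(n^2)!\to0$. Also, $\mathbb E|\mathcal B|\ge(n/4)^n\to\infty$. By the union bound and Chebyshev's inequality, we may fix $\mathcal B$ so that:

- every $2n$-set contains fewer than $n^2$ members of $\mathcal B$;
- $\mathcal B$ contains at least a fraction $4^{-n}/2$ of all $n$-subsets.

Let $\mathcal F_S$ consist of zero and the indicators of those $B\in\mathcal B$ whose elements all occur in $S$. This family is monotone, and Massart's lemma gives $R^*_{2n}\le\sqrt{2\log n/n}$.

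The $n$ sampled points are distinct with probability at least $1/2$. They therefore form a member of $\mathcal B$ with probability at least $4^{-n-1}>\delta$. Its indicator has empirical loss 0 and error $1-1/n$. The asserted bound, however, tends to $\sqrt{(\log5)/2}<0.9$. □

Kernel classes escape this obstruction because their complexity on $2n$ points controls their complexity on larger samples, as in the proof of Proposition 1.

## 5. Discussion

Ghost sample bounds for sample-dependent classes were given by Gat (2001) and Cannon et al. (2002). The closest Rademacher bounds we know are those of Ben-David et al. (2008) and Foster et al. (2019). We have not had access to the former note, and Proposition 2 concerns only the version printed by Kowalski et al. (2009). Theorem 1 of Foster et al. has a larger constant in its confidence term. The Rademacher bound in their Theorem 2 multiplies $\varepsilon$ by a stability factor. Neither yields the constants above. The Hölder step (1) is due to Kowalski et al.

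The sum in Lemma 1 is that of Shtarkov (1987). Our proof adapts the minimax forecaster and random playout arguments of transductive online learning (Cesa-Bianchi et al., 1997; Cesa-Bianchi & Shamir, 2011; Rakhlin et al., 2012), and we claim no novelty for that method. Grünwald and Mehta (2017) connect risk bounds and Rademacher complexity through Shtarkov integrals of tilted distributions. Mourtada (2023) studies the Gaussian counterpart.

Rejection sampling itself is classical. To our knowledge, what is new is its use in Proposition 1, where it handles a sample-dependent class without enlarging the confidence term.

## 6. Conclusion and Further Work

The mixed norm bound holds exactly as stated, although the general theorem invoked for it does not. It follows from a single rejection sampling inequality, used with $2n$ points at ordinary confidence levels and with at most $4n$ points otherwise.

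Two questions remain. One is whether the numerical estimates of Lemma 2 can be avoided. The other is to locate, between $e^{-n/32}$ and $5^{-n}$, the level at which monotonicity stops being sufficient.

## Appendix

### Classical Inequalities

Of the following, Section 3.1 uses only the first.

1. *Hoeffding's lemma* (Hoeffding, 1963). For $\mu\in[0,1]$ and real $\lambda$, $1-\mu+\mu e^{-\lambda}\le e^{-\lambda\mu+\lambda^2/8}$.
2. *Khintchine's inequality* (Szarek, 1976). For every real vector $\mathbf v$, $\mathbb E|\boldsymbol\sigma^\top\mathbf v|\ge\|\mathbf v\|_2/\sqrt2$.
3. *Binomial median* (Jogdeo & Samuels, 1968). For integers $0<n<N$ and $\theta=n/N$, $\mathbb P(\mathrm{Bin}(N,\theta)\ge n)\ge1/2$.
4. *Binomial mode* (MacWilliams & Sloane, 1977, Ch. 10, Lemma 7). With the same notation, $\binom Nn\theta^n(1-\theta)^{N-n}\ge(8n(1-\theta))^{-1/2}$.
5. *Massart's lemma* (Massart, 2000). For finite $V$, $\mathbb E\max_V\boldsymbol\sigma^\top\mathbf v\le\max_V\|\mathbf v\|_2\sqrt{2\log|V|}$.

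### Proof of Lemma 2

*Step 1: reduction to a table.* The inequalities $n>16/(1-\varepsilon)^2$ and $\rho<mn/(2n-1)$ give the middle columns below.

| Range of $\varepsilon$ | $n\ge$ | $\rho\le$ | $C\le$ | $(16-C)\varepsilon^2\ge$ | To prove |
|---|---|---|---|---|---|
| $(1/8,1/4]$ | 21 | 1.640 | 13.2 | $0.7/16$ | $\eta\ge1/2$ |
| $(1/4,3/5]$ | 29 | 1.629 | 12.8 | $1/5$ | $\eta\ge1/\sqrt{6n}$ |
| $(3/5,1)$ | 101 | 1.822 | 15.4 | $1/5$ | $\eta\ge1/\sqrt{6n}$ |

For $s=\sqrt n>4$, we have
$$\frac{s^2}{s-4}\ge16,\qquad\frac{s^2}{s-4}\ge11+\frac s2\ge5\log(\sqrt6\,s).$$
These follow from $(s-8)^2\ge0$, from $(s-9)^2+7\ge0$, and from the tangent to the logarithm at $s=10$. Since $0.7>\log2$, it suffices to prove the last column.

*Step 2: the case $h(\mu)\ge\theta$.* Let $\theta=n/N\in[1/4,1/m]$. If $b(\mu)\ge\theta$, then (4) gives $\eta(\mu)\ge\pi(\theta)\ge1/2$. If $b(\mu)<\theta\le h(\mu)$, then $\eta(\mu)\ge\theta^nT(\theta)=\pi(\theta)\ge1/2$.

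This settles the first row. There $\lambda\in[1/2,1]$, and $-\log h(1)=\lambda-\lambda^2/8+1/(4\lambda)$ is convex in $\lambda$ and at most $9/8$ at both ends. So $h(\mu)\ge e^{-9/8}>5/16\ge\theta$ for all $\mu$.

*Step 3: the case $h(\mu)<\theta$.* Now $\lambda>1$. Keeping one term of $\pi$ gives $\eta\ge\binom Nnh^n(1-b)^{N-n}$. By the binomial mode inequality, it is enough to show
$$h(\mu)^n(1-b(\mu))^{N-n}\ge\theta^n(1-\theta)^{N-n}.\tag{7}$$
Since $h(0)>e^{-1/4}>\theta$, some $\mu_0<\mu$ has $h(\mu_0)=\theta$. Inequality (7) holds at $\mu_0$ because $b\le h$. Its left side is log-concave in $\mu$, so only $\mu=1$ remains.

Put $z=\lambda+1/(4\lambda)$, $\psi(z)=-\log(1-e^{-z})$ and $H(x)=x\log x-(x-1)\log(x-1)$. At $\mu=1$, (7) reads
$$z-\lambda^2/8\le H(x)-(x-1)\psi(z),\qquad x=N/n.$$
The right side increases on $1<x\le e^z$. Moreover $N/n<e^z$, because $e^{-z}=b(1)\le h(1)<\theta$. We may therefore replace $x$ by $m$. As $z^2-\lambda^2=1/2+1/(16\lambda^2)$, we must check
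$$F(z)+\frac1{16}+\frac1{128\lambda^2}\le H(m),\qquad F(z):=z-\frac{z^2}8+(m-1)\psi(z).\tag{8}$$

In the second row, $m=3.2$, $\lambda>1$ and $z\in[1.25,2.51]$. The derivative $F'(z)=1-z/4-2.2/(e^z-1)$ is concave and is positive at $2.51$. So $F$ is largest at an endpoint. We have $F(1.25)<1.80$ and $F(2.51)<1.91$. The left side of (8) is thus below $1.981$, while $H(3.2)>1.987$.

In the third row, $m=3.625$, $\lambda>2.4$ and $z>2.5$. The series $\psi(z)=\sum_{k\ge1}e^{-kz}/k$ shows that $(\log\psi)'\le-1$. Since $\log(1+(4-z)^2)$ is 1-Lipschitz, the ratio $2.625\,\psi(z)/(1+(4-z)^2)$ is nonincreasing. At $z=2.5$ it is below $0.07$. Hence
$$F(z)\le2-\frac{(4-z)^2}8+0.07\bigl(1+(4-z)^2\bigr)\le2.07.$$
The left side of (8) is below $2.134$, while $H(3.625)>2.135$. □
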